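\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\I}{\mathbb{I}}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{problem}{Problem}

\title{A short proof of recursive feasibility in economic model predictive control for snake robot locomotion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note revisits the economic model predictive control (MPC) scheme for snake robots of Nonhoff, K\"ohler, Kohl, Pettersen and Allg\"ower. In their disturbance-free model, every joint is a discrete-time double integrator with box constraints, and all other states are unconstrained. They proved that the scheme stays feasible if it is initially feasible and the prediction horizon exceeds the number of steps needed to stop a joint from full speed. We prove this result, under the same assumptions, by a single chain of inequalities: a joint that brakes immediately stays between two points of its previous prediction. For the same model, we also determine exactly which horizons preserve feasibility no matter which feasible input sequence the controller selects.
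\end{abstract}

\section{Introduction}

A snake robot moves by changing its shape, and its joints have limited range, speed and acceleration. Model predictive control (MPC) handles such limits by optimizing over a finite horizon at each time step. In \cite{Nonhoff2019}, an economic MPC scheme was proposed that maximizes the forward velocity and leaves the gait to the optimizer. The scheme has no terminal constraint, so it is not evident that its optimization problem remains solvable. The main theoretical result of that paper, \cite[Lemma~4]{Nonhoff2019}, shows that an initially feasible problem stays feasible in the nominal closed loop if the horizon exceeds the worst-case braking time of a joint.

The proof in \cite{Nonhoff2019}, which is the only one we know, joins a part of the previous solution to a braking feedback. It needs an auxiliary lemma on this feedback, a three-way case distinction at each predicted step with an induction in one of the cases, and a separate contradiction argument for the last predicted state. Related tools come from two directions. In robotics, maximal deceleration is the standard way to decide whether a joint can respect its limits forever, and it is used to derive additional constraints for the controller \cite{Decre2009,DelPrete2018,Faroni2018}. In MPC theory, exact set-inclusion criteria for recursive feasibility are available \cite{Kerrigan2000,Kordabad2026}, but the inclusion has to be verified for the system at hand.

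Here we give a direct proof of \cite[Lemma~4]{Nonhoff2019} that relies on no other result. Neither the braking maneuver nor the idea of comparing it with the previous prediction is new: both appear in \cite{Nonhoff2019}, and the former is also the basis of \cite{Decre2009,DelPrete2018}. The simplification is to brake from the very first step and to compare the entire maneuver with just two points of the previous prediction. The candidate is then monotone and given in closed form, and one estimate covers all future times. The conditional performance result \cite[Lemma~8]{Nonhoff2019} is a separate statement and is not considered.

Sections~II and~III recall the model and the controller. The proof is given in Section~IV-A. Section~IV-B, which the proof does not need, finds the exact horizon for a guarantee that is independent of the cost. Section~V evaluates it for the robot of \cite{Nonhoff2019}, and Section~VI concludes.

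\textit{Notation:} We write $\I_{[r,s]}$ for the integers from $r$ to $s$, $\I_{>r}$ for the integers above $r$, and $\lceil r\rceil$ for the least integer not below $r$. Empty sums are zero.

\section{Problem Setup}

The model of \cite{Nonhoff2019} is a discretization, with sampling time $T_s>0$, of the simplified planar snake robot of \cite{Liljeback2012}. A robot with $N_l\geq2$ links has the state $x=(\phi,v_\phi,z)$. The vectors $\phi,v_\phi\in\mathbb{R}^{N_l-1}$ contain the joint distances and joint velocities. The vector $z\in\mathbb{R}^6$ contains the position, the orientation, and the rotational, normal and forward velocities of the body; the last of these is denoted by $v_t$. With the input $u\in\mathbb{R}^{N_l-1}$, the dynamics $x(t+1)=f(x(t),u(t))$ read
\begin{subequations}\label{eq:dyn}
\begin{align}
\phi(t+1)&=\phi(t)+T_s v_\phi(t), \label{eq:phi}\\
v_\phi(t+1)&=v_\phi(t)+T_s u(t), \label{eq:v}\\
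z(t+1)&=g(x(t)).
\end{align}
\end{subequations}
The map $g$ describes friction and propulsion. Its formula \cite[eq.~(2)]{Nonhoff2019} plays no role below, and $g$ may be any continuous map defined on the whole state space.

For given $\phi_{\max},v_{\phi,\max},u_{\max}>0$, the constraint sets are
\begin{align*}
\mathbb{X}&=\{x : |\phi_i|\leq\phi_{\max},\ |v_{\phi,i}|\leq v_{\phi,\max}\ \text{for all } i\},\\
\mathbb{U}&=\{u : |u_i|\leq u_{\max}\ \text{for all } i\}.
\end{align*}
In particular, $z$ is unconstrained. We set
\begin{equation}\label{eq:b}
a=T_su_{\max},\qquad b=\Big\lceil\frac{v_{\phi,\max}}{a}\Big\rceil .
\end{equation}
Thus a joint velocity can change by at most $a$ per step, and $b$ is the number of steps needed to stop from full speed.

\section{Economic MPC scheme}

Given a horizon $N_p\geq1$ and the state $x(t)$, the controller solves the following problem.

\begin{problem}\label{prob}
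Minimize $J(x(t),\bs u(t))$ over the sequences $\bs u(t)=(u(0|t),\dots,u(N_p-1|t))\in\mathbb{U}^{N_p}$ subject to
\begin{align*}
x(0|t)&=x(t),\\
x(k+1|t)&=f(x(k|t),u(k|t)), && k\in\I_{[0,N_p-1]},\\
x(k|t)&\in\mathbb{X}, && k\in\I_{[0,N_p]}.
\end{align*}
\end{problem}

The first element of a minimizer is applied to \eqref{eq:dyn}, so that $x(t+1)=x(1|t)$. The cost in \cite{Nonhoff2019} is $J=-\sum_{k=0}^{N_p}v_t(k|t)$, possibly with an added input penalty. We allow any continuous $J$. The feasible sequences form a compact set, so a minimizer exists whenever Problem~\ref{prob} is feasible.

\section{Analysis of the closed loop}

\subsection{Recursive feasibility}

The idea is as follows. A joint that brakes as hard as possible never reverses, and until it stops it is never ahead of the previous prediction. If that prediction lasts until the stopping time, it therefore certifies the whole maneuver. This gives the main result, which is \cite[Lemma~4]{Nonhoff2019}.

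\begin{lemma}\label{lem:main}
Let $N_p>b$. If Problem~\ref{prob} is feasible at time $t_0$, then it is feasible at all times $t\in\I_{>t_0}$. This remains true if the controller uses arbitrary feasible sequences in place of minimizers.
\end{lemma}

\begin{proof}
By induction, it suffices to turn a feasible solution at time $t$, whose first input is applied, into a feasible solution at time $t+1$. Since $z$ is unconstrained and the joints are decoupled, we can treat each joint $i$ separately. Write
\begin{equation}\label{eq:qw}
q_k=\phi_i(k+1|t),\qquad w_k=v_{\phi,i}(k+1|t)
\end{equation}
for its prediction at time $t$, so that $(q_0,w_0)$ is its state at time $t+1$. By symmetry, assume $w_0\geq0$, and let $m=\lceil w_0/a\rceil$. Then $m\leq b\leq N_p-1$, so $q_m$ is part of the prediction.

Starting from $(q_0,w_0)$, let the joint brake with the velocities
\[
\tilde w_k=\max\{w_0-ka,\,0\},\qquad k\geq0 .
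\]
They lie in $[0,w_0]$, vanish for $k\geq m$, and are produced by the inputs $(\tilde w_{k+1}-\tilde w_k)/T_s\in[-u_{\max},0]$. So the velocity and input constraints hold. The prediction obeys the input constraint too, which gives $w_j\geq w_0-ja$. Hence, for every $k\geq0$, the joint distance $\tilde q_k=q_0+T_s\sum_{j<k}\tilde w_j$ satisfies
\begin{equation}\label{eq:key}
q_0\leq\tilde q_k\leq q_0+T_s\!\sum_{j=0}^{m-1}(w_0-ja)\leq q_0+T_s\!\sum_{j=0}^{m-1}w_j=q_m .
\end{equation}
Both $q_0$ and $q_m$ lie in $[-\phi_{\max},\phi_{\max}]$, and so does $\tilde q_k$.
\end{proof}

\begin{remark}
For $N_p=b+1$, the candidate above coincides with the one in \cite{Nonhoff2019}. For longer horizons, the candidate in \cite{Nonhoff2019} first follows the previous solution, which \eqref{eq:key} shows to be unnecessary. Because \eqref{eq:key} holds for every $k\geq0$, the last predicted state needs no argument of its own. No stopping distance has to be evaluated and no invariant set has to be constructed.
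\end{remark}

\begin{remark}
The proof uses neither $J$ nor $g$. As in \cite[Remark~5]{Nonhoff2019}, it therefore covers any system that consists of box-constrained double integrators \eqref{eq:phi}--\eqref{eq:v} and further unconstrained states, with any cost.
\end{remark}

\subsection{Required horizon}

Following the terminology of \cite{Kerrigan2000}, we call Problem~\ref{prob} \emph{strongly feasible} if the first input of every feasible sequence, at every state, leads to a state at which the problem is feasible again. Lemma~\ref{lem:main} shows that $N_p>b$ is sufficient. A shorter horizon works only if the joint range is so narrow that high velocities cannot occur.

\begin{lemma}\label{lem:exact}
Let $P=\phi_{\max}/(T_s^2u_{\max})$. Problem~\ref{prob} is strongly feasible if and only if
\begin{equation}\label{eq:exact}
N_p>b\qquad\text{or}\qquad N_p(N_p+1)\geq4P+4 .
\end{equation}
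\end{lemma}

\begin{proof}
Write $N=N_p$. Divide the inputs by $u_{\max}$, the joint velocities by $T_su_{\max}$ and the joint distances by $T_s^2u_{\max}$. Then we may take $T_s=a=1$. The distance bound becomes $P$, and the velocity bound becomes a number $V$ with $\lceil V\rceil=b$. We use the notation \eqref{eq:qw} for $k\in\I_{[-1,N-1]}$.

First, suppose that $N(N+1)\geq4P+4$, which forces $N\geq2$. Consider one joint in a feasible prediction, with $w_0\geq0$ by symmetry. If $w_0>N-1$, then $w_{-1}>N-2$ and $w_j>N-1-j$ for $j\geq0$. This yields
\[
q_{N-1}-q_{-1}=\sum_{j=-1}^{N-2}w_j>\frac{N(N+1)-4}{2}\geq2P,
\]
which contradicts the distance constraint. Hence $m=\lceil w_0\rceil\leq N-1$. The proof of Lemma~\ref{lem:main} used $N_p>b$ only to obtain this inequality, so it applies again.

Second, suppose that both conditions in \eqref{eq:exact} fail. Then $V>N-1$, and we can choose $\varepsilon\in(0,1)$ with
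\[
N-1+\varepsilon\leq V,\qquad \frac{N(N+1)-4}{2}+N\varepsilon\leq2P .
\]
Give every joint the velocities
\begin{align*}
w_{-1}&=\max\{N-2+\varepsilon,\,0\},\\
w_j&=N-1-j+\varepsilon,\qquad j\in\I_{[0,N-1]},
\end{align*}
and choose $q_{-1}$ such that $q_{N-1}=P$. The velocities lie in $[0,V]$, and consecutive ones differ by at most one. The distances are nondecreasing. Their total increase is $0$ if $N=1$, and it is $(N(N+1)-4)/2+N\varepsilon\leq2P$ if $N\geq2$. So this prediction is feasible. However, from $(q_0,w_0)$, all inputs in $[-1,1]$ lead after $j$ steps to a velocity of at least $w_0-j=w_j$, for $j\in\I_{[0,N-1]}$. After $N$ steps, the distance is thus at least $q_{N-1}+w_{N-1}=P+\varepsilon$, and Problem~\ref{prob} is infeasible at time $t+1$.
\end{proof}

\begin{remark}
The input sequence $\bar{\bs u}$ of the counterexample is the unique minimizer of the cost $\|\bs u(t)-\bar{\bs u}\|^2$. Hence \eqref{eq:exact} is also necessary for a guarantee that covers all continuous costs and all feasible initial states. We do not claim that it is necessary for the particular cost $-\sum_k v_t(k|t)$.
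\end{remark}

\section{Numerical Example}

The simulations in \cite{Nonhoff2019} use $T_s=0.05$~s, $\phi_{\max}=0.052$~m, $v_{\phi,\max}=0.109$~m/s and $u_{\max}=0.2276$~m/s$^2$. These values give $b=10$ and $P\approx91.4$, and the second condition in \eqref{eq:exact} holds only for $N_p\geq19$. For this robot, Problem~\ref{prob} is therefore strongly feasible exactly when $N_p\geq11$, which is the bound of Lemma~\ref{lem:main}.

\section{Conclusion}

For the disturbance-free snake robot model with box-constrained joints, recursive feasibility for horizons $N_p>b$ follows from the single estimate \eqref{eq:key}. Together with an explicit counterexample, the same estimate identifies all horizons for which the scheme is strongly feasible. The argument depends on the joints being decoupled and the remaining states being free. It does not cover constraints on the position of the body, such as those caused by obstacles.

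\end{document}
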